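# Uniform Sampling from the Reachable Set of a Weakly Coupled Network in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling is attractive for reachability analysis because it does not require a grid on the state space. Whether a high-dimensional nonlinear reachable set can be sampled *uniformly* at less than exponential cost is a separate question. We answer it for networks of $n$ nonlinear control-affine subsystems on a graph of polynomial growth. The vector fields are bounded in $C^2$, the controls lie in boxes, and each subsystem starts in a nondegenerate convex body. If the coupling is below a threshold independent of $n$, we generate admissible trajectories whose terminal law is within total variation $\eta$ of the uniform measure on the reachable set, in time $\exp(\operatorname{polylog}(n/\eta))$. Neither controllability nor convexity of the reachable set is assumed, and deciding membership in it is NP-hard within the same class. Under the randomized Exponential Time Hypothesis, polynomial time is impossible for graphs of large enough growth exponent, and the degree of our polylogarithm has the optimal order in that exponent.

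## I. Introduction

The reachable set collects the states to which a control system can be driven at a given time. Sampling-based methods estimate it from simulated trajectories [2], [3]. Their guarantees depend on the law of the simulated endpoints, which may overlook most of the set's volume. If the endpoints are uniform, statements about probability become statements about volume.

Elamvazhuthi and Shivakumar [1] posed the problem of generating such endpoints. They relaxed it to an optimal control problem for interacting particles and studied the convergence of its global minimizers. Their analysis is qualitative, holds in a fixed dimension, and does not bound the cost of finding those minimizers.

In high dimension, the available tools do not settle the problem. Recovering a reachable set in Hausdorff distance from independent endpoints takes exponentially many samples [4], although this does not rule out producing each sample cheaply. Samplers for convex bodies [5], and for nonconvex sets satisfying isoperimetry and a volume growth condition [6], rely on a membership test. For a reachable set, that test is a nonconvex optimal control problem. Exact decomposition methods [7] require self-contained subsystems.

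This paper shows that uniform sampling escapes the curse of dimensionality in weakly coupled networks. Weak coupling does not make the reachable set nearly a product. At a uniform point, a positive fraction of the subsystems may need help from their neighbors to reach their targets, and those neighbors may need help in turn. The main task is to bound the range of these dependencies.

The closest methodological precedent is the cavity analysis of Gamarnik, Goldberg and Weber [8], which treats discrete network optimization with independent random rewards. Here the dynamics are deterministic, and the randomness comes from the target, which is conditioned on being globally reachable. Samplers based on the local lemma [9], [10] assume explicit local constraints, and eliminating the controls destroys that structure.

We borrow several ideas:

- the locality estimate of Lieb and Robinson [11];
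- multiscale expansion and counting from Fröhlich and Spencer [12], [13], and hierarchical clustering as used by Gács [14];
- the two-copy exchange of van den Berg [15];
- the insertion of constraints one at a time, as in [10].

The versions we need are all proved below.

### Contribution

The first two results hold under Assumptions 1–3, for coupling below a threshold independent of $n$. The growth exponent of the graph is denoted by $D$.

1. **A uniform sampler.** We sample within total variation $\eta$ in time $\exp(C\log^{18D+8}(n/\eta))$. Each sample comes with an admissible control that reaches it (Theorem III.4).
2. **Structure of the reachable set.** All but a fraction $\eta$ of its volume is reached by controls designed separately on blocks of polylogarithmic diameter. Distant parts of a uniform point are nearly independent (Theorem III.3).
3. **Lower bounds.** For large $D$ and arbitrarily weak coupling, membership is NP-hard. Under the randomized Exponential Time Hypothesis, the power of $\log n$ above must grow linearly in $D$, and polynomial growth cannot be replaced by bounded degree (Theorem IV.1).

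## Notation

The network is a graph on the sites $V=\{1,\dots,n\}$. Distances and diameters of sets of sites refer to the graph metric. The set $B(X,r)$ consists of the sites within distance $r$ of $X$. For $N\subset V$ we write $y_N=(y_i)_{i\in N}$. We set $\operatorname{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

Constants $C$ may change from line to line. They depend only on the parameters $d,m,D,L,T$ introduced next. In the estimates that determine the small parameter $\delta$, they do not depend on $\delta$.

## II. Problem Formulation and Solution

Consider the system
$$
\dot x_i=f_{i,0}(t,x_i)+\sum_{\alpha=1}^m u_{i,\alpha}f_{i,\alpha}(t,x_i)+\kappa\, g_i(t,x_{B(i,1)}),\qquad i\in V, \tag{1}
$$
where $x_i\in\mathbb R^d$, $t\in[0,T]$ and $0\le\kappa\le1$.

**Assumption 1 (Polynomial Growth).** $|B(i,r)|\le(1+r)^D$ for all $i$ and $r\ge0$.

**Assumption 2 (Smoothness).** The maps $f_{i,\alpha}$ and $g_i$ are $C^2$. They and their first two derivatives are bounded by $L$.

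**Assumption 3 (Initial Conditions and Controls).** The controls are measurable maps $u_i:[0,T]\to[-1,1]^m$. The initial set is $\Omega=\prod_i\Omega_i$. Each $\Omega_i$ is compact and convex, and lies between the origin-centered balls of radii $1/L$ and $L$.

Let $\mathcal R\subset\mathbb R^{nd}$ be the set reachable from $\Omega$ at time $T$, and let $m_R$ be normalized Lebesgue measure on it.

**Problem 1.** Given $\eta\in(0,1/3]$, generate a pair $(y,u)$ such that $u$ steers a point of $\Omega$ to $y$, and $\operatorname{TV}(\operatorname{law}(y),m_R)\le\eta$.

The initial point is recovered by integrating backward from $y$. This is a quantitative form of Problem 1 in [1]. We do not minimize control energy.

Let $\gamma_i(x)=\inf\{s>0:x\in s\Omega_i\}$ be the gauge of $\Omega_i$, which is $L$-Lipschitz. Running time counts arithmetic operations, random choices, and evaluations of $f_{i,\alpha}$, $g_i$ and $\gamma_i$.

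Fix a sufficiently small $\delta=\delta(d,m,D,L,T)$ with $1/\delta$ an integer, and put
$$
\kappa_0=\delta^6,\qquad r_k=1000^k,\qquad \delta_k=\delta^{20^k}\quad(k\ge0).
$$
**Sections II and III and the Appendix assume $\kappa\le\kappa_0$ and Assumptions 1–3.** We often use that, for fixed $c>0$ and small $\delta$, the inequality $C(1+5r_k)^D\delta^{c(3/2)^k}\le1$ holds for all $k$ at once.

Set $a_{il}=\delta^{5\operatorname{dist}(i,l)}$ for $l\ne i$, $a_{ii}=0$, and $a_{iH}=\sum_{l\in H}a_{il}$. By Assumption 1,
$$
\sum_{l\ne i}\delta^{\operatorname{dist}(i,l)}\le\frac1{100},\qquad a_{iV}\le\delta^4. \tag{2}
$$

All terminal states $y_i$ are taken in a fixed cube with integer vertices whose interior contains the ball of radius $L+2LT$.

For $N\subset V$, solve the equations of the sites in $N$ backward from $x_N(T)=y_N$, holding all other states at zero. Let $\xi^N(y,u)$ be the state at time $0$. For $i\in N$, define
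$$
b_i^N=a_{i,V\setminus N},\qquad \psi_i^N(y,u)=\gamma_i(\xi_i^N(y,u))-1+b_i^N .
$$
The term $b_i^N$ is a safety margin for the omitted sites. Thus $y\in\mathcal R$ exactly when some $u$ satisfies $\psi_i^V(y,u)\le0$ for all $i$.

The following three lemmas are proved in the Appendix.

**Lemma II.1 (Locality and descent).**

(i) The function $\psi_i^N$ is $C$-Lipschitz in $y$ for the maximum norm. For $l\ne i$, it is $a_{il}$-Lipschitz in $y_l$, and any change of $(y_l,u_l)$ changes it by at most $a_{il}$.

(ii) If $i\in H\subset N$, then $\psi_i^N\le\psi_i^H\le\psi_i^N+2b_i^H$.

(iii) There are $\sigma_0>0$ and a finite set $\mathcal V\subset\mathbb R^d$, depending only on $d,m,D,L,T$, with the following property. Given a site $j\in N$ and a cube $q$ of side at most $\sigma_0$, each control $u_j$ can be assigned a direction $v\in\mathcal V$ so that one of these alternatives holds for all $y_j\in q$ and all values of the other arguments:

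- $\psi_j^N\le-1/4$;
- moving $y_j$ to $y_j+\tau v\in q$, with $\tau\ge0$, decreases $\psi_j^N$ by at least $\tau/4$.

We will impose the constraints only on a subset $J\subset V$. To do so, we replace $\psi_i^N$ by $-1$ for $i\notin J$. Lemma II.1 remains true.

A *$k$-cube* is a half-open cube of the grid $\delta_k\mathbb Z^d$, or a product of such cubes over several sites.

**Lemma II.2 (Local test).** Given $N$, $J\cap N$ and a $k$-cube $Q$ over $N$, a deterministic procedure returns a piecewise constant control $\hat u$ and a number $\hat t$ such that
$$
\max_{i\in N}\psi_i^N(y,\hat u)\le\hat t\le\inf_u\max_{i\in N}\psi_i^N(y,u)+C_1\delta_k\qquad\text{for all }y\in Q.
$$
Its cost is $n^{C}\delta_k^{-C|N|}$.

We say that $Q$ *passes* if $\hat t\le-\delta_k$, and then call $\hat u$ its *certificate*. By Lemma II.1(ii), a certificate satisfies the true constraints on $N$ whatever happens elsewhere.

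Let $Y_i$ be the union of the $0$-cubes whose test, with $N=\{i\}$ and $J=V$, gives $\hat t\le(C_1+1)\delta$. Such a cube is *good* if it passes and *bad* otherwise. Let $\nu$ be the uniform measure on $Y=\prod_iY_i$.

**Lemma II.3.** We have $\mathcal R\subset Y$, and the bad cubes occupy at most a fraction $C\delta$ of each $Y_i$.

Define
$$
A_J=\{y\in Y:\ \exists u\ \text{ with }\ \psi_i^V(y,u)\le0\text{ for all }i\in J\}.
$$
These sets interpolate between $A_\emptyset=Y$ and $A_V=\mathcal R$.

## Block Method

We now describe a deterministic procedure that tries to cover $V$ with certificates. Its input is one point $y\in Y$ with a set $J$, or two such points, each with its own set.

The procedure maintains a partition of $V$ into *blocks* and single *active sites*. Initially, a site is active if its $0$-cube is bad in some copy. Every other site is a block of level $0$.

A *$k$-cluster* of a set of sites is a connected component obtained by linking sites at distance at most $100r_k$. It is *small* if its diameter is at most $r_k$.

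In round $k=1,\dots,K$, do the following for each small $k$-cluster $X$ of the active set:

1. Form the *region* $N$, the union of the parts that meet $B(X,r_k)$.
2. In each copy, read the $k$-cube containing $y_N$ and test it.
3. If every copy passes, merge $N$ into one block of level $k$. The sites of $X$ then cease to be active.

By induction, regions of round $k$ have diameter at most $5r_k$ and satisfy
$$
B(X,r_k)\subset N\subset B(X,2r_k). \tag{3}
$$
Distinct regions of that round are therefore more than $96r_k$ apart. A region with cluster $X$ is contained in every later region whose cluster contains $X$.

The procedure *succeeds* if no active site remains. Let $\hat A_J$ and $\hat A_{J,J'}$ be the success sets for one and two copies. They are unions of $K$-cubes. Combining the certificates of the final blocks shows that
$$
\hat A_J\subset A_J,\qquad \hat A_{J,J'}\subset A_J\times A_{J'}.
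$$

Choose the least $K\ge1$ such that
$$
\varepsilon:=4n\,\delta^{(3/2)^{K+1}/14}\le\frac{\eta}{6n}.
$$
Then $(3/2)^K\le C\log(n/\eta)$. Since $1000<(3/2)^{18}$ and $20<(3/2)^8$,
$$
r_K\le C\log^{18}(n/\eta),\qquad \log(1/\delta_K)\le C\log^8(n/\eta). \tag{4}
$$

**Algorithm 1.**

1. Draw a $K$-cube of $Y$ uniformly.
2. For $j=1,\dots,n$, list the $K$-cubes of $\hat A_{\{1,\dots,j\}}$ that agree with the current cube outside $B(j,5r_K)$. If the list is nonempty, move to a uniformly chosen member.
3. If the final cube is not in $\hat A_V$, replace it by a fixed cube with no bad site.
4. Return a uniform point of the cube, together with the certificates of its blocks.

Apart from the final random digits, the algorithm needs only $O(\log(1/\delta_K))$ digits of precision.

## III. Main Results

We first show that a test rarely fails on a feasible region. We then deduce that the procedure succeeds on almost all of $A_J$, and finally analyze the sampler.

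Call a $k$-cube over $N$ *undecided* if it fails the test, although it contains a point $y$ for which some $u$ gives $\psi_i^N(y,u)\le2b_i^N$ for all $i\in N$. By Lemma II.1(ii), every failed test at a point of $A_J$ is undecided.

**Proposition III.1 (Screening).** Let $N$ be the region of a small $k$-cluster $X$. Let $O\subset N$ be the union of the parts that meet $B(X,2r_{k-1})$. Suppose $y_N$ is uniform on a product of grid cubes such that:

- on $O$, their sides belong to $\{\delta_0,\dots,\delta_{k-1}\}$;
- on each block $H\subset N\setminus O$, of level $h<k$, they form an $h$-cube that has a certificate.

Then the $k$-cube containing $y_N$ is undecided with probability at most $\delta_{k-1}$.

*Proof.* We drop the superscript $N$.

**Step 1: Influences.** A *plan* assigns a control to $O$, and assigns to each block $H\subset N\setminus O$ either a control or the symbol $*$. That symbol means that the certificate is used on $H$ and the constraints of $H$ are waived. Waived constraints automatically satisfy $\psi_i\le-\delta_{k-1}$.

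A *menu* $W$ is a product set of plans in which the factor of every block $H\subset N\setminus O$ contains $*$. A block is *frozen* if its factor is $\{*\}$.

For thresholds $s\in\mathbb R^N$, let $\chi_W(y,s)$ be the indicator that some plan in $W$ has $\psi_i<s_i$ at every site not waived. Let $\pi_W(y,s)$ be its convolution in $s$ with a fixed smooth probability density supported in $[-\delta_k,\delta_k]^N$. The function $\pi_W$ is smooth and nondecreasing in $s$, with derivatives bounded uniformly in $W$. By Lemma II.1(i), it is Lipschitz in $y$.

For a family $\mathcal F$ of blocks, define
$$
I_j(\mathcal F)=\sup\ \mathbb E\,\partial_{s_j}\pi_W(y,s).
$$
The supremum is over menus freezing all of $\mathcal F$ and thresholds with $s_i\ge-\frac18-\sum_{H\in\mathcal F}a_{iH}$. These numbers are finite, and $I_j(\mathcal F)=0$ if $j$ lies in a block of $\mathcal F$. By (2), all thresholds that occur exceed $-1/4$, even after convolution.

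Take the full menu, and put $s_i^-=-(C_1+2)\delta_k$ and $s_i^+=2b_i+C\delta_k$. On an undecided cube, Lemma II.2 gives $\pi_W(y,s^-)=0$, and Lemma II.1(i) gives $\pi_W(y,s^+)=1$. Integrating along the segment from $s^-$ to $s^+$ yields
$$
\mathbb P(\text{undecided})\le\sum_{j\in N}(2b_j+C\delta_k)\,I_j(\emptyset). \tag{5}
$$

**Step 2: A recursion.** Fix $j$ outside the blocks of $\mathcal F$. For $v\in\mathcal V$, let $W^v\subset W$ consist of the plans that either waive $j$ or use a control $u_j$ assigned to $v$ on the cube of site $j$. These are menus, and their union is $W$. An increment of a maximum of nondecreasing indicators is at most the sum of their increments. Hence
$$
\partial_{s_j}\pi_W\le\sum_v\partial_{s_j}\pi_{W^v}.
$$

Let $y^\tau$ be $y$ with $y_j$ moved by $\tau v$. For small $\tau>0$, Lemma II.1(i) and (iii) give
$$
\pi_{W^v}(y^\tau,s)\ge\pi_{W^v}\big(y,\ s+\tfrac\tau4e_j-C\tau(a_{lj})_l\big).
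$$
Therefore, for almost every $y$,
$$
\tfrac14\partial_{s_j}\pi_{W^v}\le v\cdot\nabla_{y_j}\pi_{W^v}+C\sum_la_{lj}\,\partial_{s_l}\pi_{W^v}.
$$
Integrate over the cube of site $j$, and call its side $\sigma$. The first term on the right contributes at most $C/\sigma$ times the oscillation of $\pi_{W^v}$ in $y_j$. This oscillation is at most $1$.

If $j$ lies in a block $H\subset N\setminus O$, there is a better bound. Let $W^*$ be $W$ with $H$ frozen, and put $a_H=(a_{lH})_l$. If $y'$ differs from $y$ only at $j$, Lemma II.1(i) gives
$$
\pi_{W^*}(y,s-a_H)\le\pi_{W^v}(y',s)\le\pi_{W^*}(y,s+a_H).
$$
The left inequality uses $W^*\subset W^v$. The right one follows by switching $H$ to its certificate. The expected oscillation is thus at most $2\sum_la_{lH}I_l(\mathcal F\cup\{H\})$. We obtain
$$
I_j(\mathcal F)\le C\sum_la_{lj}I_l(\mathcal F)+
\begin{cases}
C\delta_{k-1}^{-1},&j\in O,\\[2pt]
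C\delta_h^{-1}\sum_la_{lH}I_l(\mathcal F\cup\{H\}),&j\in H\subset N\setminus O\text{ of level }h.
\end{cases} \tag{6}
$$

**Step 3: Expansion in paths.** The first sum in (6) is a contraction in the supremum norm, by (2). The last term freezes a new block. Iterating therefore bounds $I_j(\emptyset)$ by a sum over finite paths from $j$ to $O$.

Combine the level-$0$ terms with the first sum, allowing repeated use of level-$0$ blocks. A path then consists of:

- *steps* $l\to l'$ with $l'\ne l$, of weight at most $\delta^{3\operatorname{dist}(l,l')}$;
- *jumps* within a block $H$ of level $1\le h<k$, of weight at most $\delta_h^{-2}/|H|$, each followed by a step;
- a terminal factor of at most $\delta_{k-1}^{-2}$.

No block is used for two jumps.

Fix a path. Let $\Lambda$ be the total length of its steps, and let $c_h$ be its number of level-$h$ jumps. Let $\Lambda_h$ be the total length of its steps and its jumps of level below $h$, so that $\Lambda_1=\Lambda$. Put $t_h=1+\sum_{h'\ge h}c_{h'}$.

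The jumps of level above $h$ cut the path into $t_{h+1}$ pieces. Within a piece, the path travels more than $96r_h$ between consecutive level-$h$ jumps. Thus $c_h\le t_{h+1}+\Lambda_h/(96r_h)$. Each such jump has length at most $5r_h$, so
$$
t_h\le2t_{h+1}+\frac{\Lambda_h}{96r_h},\qquad \Lambda_{h+1}\le1.1\,\Lambda_h+5r_ht_{h+1}. \tag{7}
$$

We claim that $t_h\le3^{k-h}+\Lambda_h/(48r_h)$. This holds for $h=k$. If it holds for $h+1$, the second inequality in (7) gives
$$
t_{h+1}\le1.001\cdot3^{k-h-1}+\frac{\Lambda_h}{40000\,r_h}.
$$
Substituting in (7) proves the claim for $h$. It also gives $\Lambda_{h+1}\le2\Lambda_h+2\cdot3^{k-h}r_h$. Summing this recursion and using the claim, we get
$$
\Lambda_h\le2^h\Lambda+\frac{3^{k-h}r_h}{100},\qquad c_h\le2\cdot3^{k-h}+\frac{\Lambda}{500^h}. \tag{8}
$$

It follows that $2\sum_{h=1}^{k-1}20^hc_h\le15\cdot20^{k-1}+\Lambda$. The weight of the path is therefore at most
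$$
\delta_{k-1}^{-17}\,\delta^{2\Lambda}\prod_{\text{jumps}}|H|^{-1}.
$$
By (2), the sum of $\delta^\Lambda\prod|H|^{-1}$ over all paths from $j$ is at most $\sum_{i\ge0}50^{-i}\le2$. Hence
$$
I_j(\emptyset)\le2\delta_{k-1}^{-17}\delta^{\Lambda_*},
$$
where $\Lambda_*$ is the least value of $\Lambda$ among paths from $j$ to $O$.

**Step 4: Conclusion.** Suppose $\operatorname{dist}(j,O)\ge r_k/2$. Then $\Lambda_k\ge r_k/2$ for every path, so (8) gives $\Lambda_*\ge0.49\cdot500^k\ge20^k$. Thus $\delta^{\Lambda_*}\le\delta_k$.

Otherwise, $O\subset B(X,7r_{k-1})$ and (3) give $\operatorname{dist}(j,V\setminus N)\ge0.49r_k$. Then $b_j\le\delta_k$ by (2).

In both cases, the $j$th term of (5) is at most $C\delta_k\delta_{k-1}^{-17}=C\delta_{k-1}^3$. There are at most $(1+5r_k)^D$ terms, so their sum is at most $\delta_{k-1}$. ∎

The set $A_J$ may have exponentially small $\nu$-measure. We therefore need a bound on failure *relative to* its volume.

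**Proposition III.2 (Relative volume of failure).** For all $J$ and $J'$, the sets $\hat A_J$ and $\hat A_{J,J'}$ contain at least a fraction $1-\varepsilon$ of the volume of $A_J$ and $A_J\times A_{J'}$, respectively.

*Proof.* We treat both cases together. Write $A$ for $A_J$ or $A_J\times A_{J'}$, and $\mathbb P$ for $\nu$ or $\nu\otimes\nu$. Sites are initially active independently, each with probability at most $p=C\delta$. Let $S_*$ be the final active set.

For a nonempty $S\subset V$, let $n_k$ be its number of small $k$-clusters. We claim that
$$
\mathbb P(A\cap\{S_*=S\})\le\mathbb P(A)\Big(\frac p{1-p}\Big)^{|S|}\prod_{k=1}^K(2\delta_{k-1})^{n_k}. \tag{9}
$$

**Step 1: Erasing $S$.** Run an *erased procedure*, in which the sites of $S$ are inactive singleton parts whose values are not read. Abort if, at the start of some round $k$, an active site is within $100r_k$ of $S$. Let $\mathcal E_S$ be the event that this run does not abort and leaves no active site. By (3), its regions avoid $S$, so $\mathcal E_S$ depends only on the coordinates outside $S$.

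If $\mathcal E_S$ holds and all sites of $S$ are good, certificates cover $V$. Thus
$$
\mathbb P(A)\ge(1-p)^{|S|}\,\mathbb P(\mathcal E_S). \tag{10}
$$

In the true procedure, a cluster is either removed whole or survives inside one cluster of the next round. On $\{S_*=S\}$, every cluster is therefore contained in $S$ or disjoint from it. Those contained in $S$ are exactly the clusters of $S$, and they never create blocks. The others evolve as in the erased procedure.

Consequently, on $A\cap\{S_*=S\}$:

- the event $\mathcal E_S$ holds;
- all sites of $S$ are initially active;
- for each $k\le K$, the region of each small $k$-cluster of $S$ is undecided in some copy.

These regions are determined by $S$ and the erased run.

**Step 2: Conditioning.** Condition on all the readings of an erased run in $\mathcal E_S$. Next read the $0$-cubes on $S$. All of its sites are active with probability at most $p^{|S|}$. Then read the regions of the small clusters of $S$, one at a time, in order of rounds. At each stage, the conditional law is uniform on the product of the finest cubes read so far.

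We check that Proposition III.1 applies to the region $N$ of a small $k$-cluster $X\subset S$.

- Regions of the erased run from rounds $h\ge k$ are more than $98r_h$ from $S$, so they miss $N$.
- If an earlier region of the erased run meets $N$, its cluster is within $100r_k$ of $S$. That cluster was removed before round $k$, so the region lies in a block of level at least its own round.
- Earlier regions belonging to clusters of $S$ meet $N$ only inside $B(X,2r_{k-1})\subset O$.

Thus each level-$h$ block in $N\setminus O$ is known exactly to precision $\delta_h$, and no site of $O$ is known more precisely than $\delta_{k-1}$. The region is therefore undecided in some copy with conditional probability at most $2\delta_{k-1}$. Multiplying these bounds and using (10) proves (9).

**Step 3: Summing over $S$.** Put $P_0=S$. For $1\le k\le K+1$, choose a maximal subset $P_k\subset P_{k-1}$ with pairwise distances above $r_k/3$. Every point of $S$ is within $r_k/2$ of $P_k$.

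A small $k$-cluster contains at most one point of $P_{k+1}$. Any other $k$-cluster contains at least two points of $P_k$. By connectivity, each of these has another point of $P_k$ within $101r_k$. The pairs obtained in this way from distinct points of $P_{k+1}$ are disjoint. Therefore
$$
|P_{k+1}|\le\tfrac12|P_k|+n_k\qquad(1\le k\le K).
$$
Multiply by $(3/2)^{k+1}$, sum, and use $|P_1|\le|S|$. This gives
$$
\sum_{k=0}^{K+1}(3/2)^k|P_k|\le7|S|+6\sum_{k=1}^K(3/2)^kn_k .
$$

Let $z_k=\delta^{(3/2)^k/14}$. For small $\delta$, we have $p/(1-p)\le z_0^7$ and $2\delta_{k-1}\le z_k^6$. The coefficient of $\mathbb P(A)$ in (9) is thus at most $\prod_{k=0}^{K+1}z_k^{|P_k|}$.

Sum this product over all sequences with $P_{k-1}\subset B(P_k,r_k)$ and $P_{K+1}\ne\emptyset$, starting with $P_0$. At each stage,
$$
\sum_{P_{k-1}\subset B(P_k,r_k)}(2z_{k-1})^{|P_{k-1}|}\le(1+2z_{k-1})^{(1+r_k)^D|P_k|}\le2^{|P_k|}.
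$$
The total is at most $(1+2z_{K+1})^n-1\le4nz_{K+1}=\varepsilon$. ∎

Let $\hat m_J$ be the uniform measure on $\hat A_J$.

**Theorem III.3 (Structure of the uniform measure).** Suppose Assumptions 1–3 hold and $\kappa\le\kappa_0$. Put $r=5r_K\le C\log^{18}(n/\eta)$.

(i) For every $y\in\mathcal R$ outside a set of $m_R$-measure $\varepsilon$, the sites can be partitioned into blocks of diameter at most $r$ with the following property. Each block $H$ has a control, computed from $H$ and $y_H$, under which the backward trajectory from $y$ satisfies $x_i(0)\in\Omega_i$ for $i\in H$, whatever controls are used elsewhere.

(ii) If $\operatorname{dist}(X,X')>r$, the law of $(y_X,y_{X'})$ under $m_R$ is within total variation $2\varepsilon$ of the product of its marginals.

(iii) If $J'=J\cup\{j\}$, the marginals of $\hat m_J$ and $\hat m_{J'}$ on $V\setminus B(j,r)$ are within total variation $4\varepsilon$.

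*Proof.* Part (i) is Proposition III.2 with $J=V$.

For (iii), take $(y,y')\in\hat A_{J,J'}$ and let $H$ be the final block containing $j$. Exchange $y_i$ and $y_i'$ at every site outside $H$. The initial active set is unchanged.

Every region tested in the original run lies inside a final block. Regions inside $H$ are unaffected by the exchange. On any other region, $J$ and $J'$ agree, so the exchange merely swaps two calls to the same deterministic test. By induction over the rounds, all decisions and blocks stay the same.

The exchange is therefore an involution of $\hat A_{J,J'}$. It permutes the $K$-cubes, so it preserves volume. Since $H\subset B(j,r)$, the two copies of a uniform point of $\hat A_{J,J'}$ have the same law outside $B(j,r)$.

By Proposition III.2, the first copy is within $\varepsilon$ of uniform on $A_J$, and hence within $2\varepsilon$ of $\hat m_J$. The same holds for the second copy and $J'$. This proves (iii).

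For (ii), work on $\hat A_{V,V}$ and exchange the copies on the final blocks that meet $X'$. The same argument shows that $(y_X,y_{X'})$ and $(y_X,y'_{X'})$ have the same law. The uniform measure on $\hat A_{V,V}$ is within $\varepsilon$ of $m_R\otimes m_R$, which gives the claim. ∎

**Theorem III.4 (Uniform sampling).** Suppose Assumptions 1–3 hold. There are $\kappa_0>0$ and $C$, depending only on $d,m,D,L,T$, such that for all $\kappa\le\kappa_0$, all $n$ and all $\eta\in(0,1/3]$, Algorithm 1 solves Problem 1 in time
$$
\exp\!\big(C\log^{18D+8}(n/\eta)\big).
$$

*Proof.* The output always lies in $\hat A_V$, so its certificates form an admissible control that reaches it from $\Omega$.

Let $\mu_j$ be the law of a uniform point of the cube after iteration $j$, and write $\hat m_j=\hat m_{\{1,\dots,j\}}$. Proposition III.2 gives $\operatorname{TV}(\mu_0,\hat m_0)\le\varepsilon$.

Iteration $j$ keeps the coordinates outside $B(j,5r_K)$. It draws the others from their conditional law under $\hat m_j$ whenever that law is defined. Hence $\operatorname{TV}(\mu_j,\hat m_j)$ is at most the distance between the outside marginals of $\mu_{j-1}$ and $\hat m_j$. By Theorem III.3(iii),
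$$
\operatorname{TV}(\mu_j,\hat m_j)\le\operatorname{TV}(\mu_{j-1},\hat m_{j-1})+4\varepsilon.
$$
Line 3 of the algorithm preserves $\hat m_n$, so it cannot increase this distance. Also, $\operatorname{TV}(\hat m_n,m_R)\le\varepsilon$. The total error is at most $(4n+2)\varepsilon\le\eta$.

Put $n_*=(1+5r_K)^D$. Each iteration enumerates at most $\delta_K^{-Cn_*}$ cubes. For each one, the block procedure performs at most $nK$ tests on at most $n_*$ sites. Lemma II.2 and (4) give the stated time. ∎

*Remark III.5.* Rescaling time shows that the theorem also covers any fixed coupling strength over a sufficiently short horizon, independent of $n$.

*Remark III.6.* Given a membership test for an unsafe set, $O(\eta^{-2})$ independent outputs estimate the fraction of the volume of $\mathcal R$ that is unsafe to within $2\eta$, with probability at least $0.99$.

## IV. Examples

### A. A Lattice of Van der Pol Oscillators

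Place the oscillator studied in [1] at each site of a finite subset of $\mathbb Z^2$:
$$
\ddot x_i=\mu(1-x_i^2)\dot x_i-x_i+0.1\,u_i+\kappa\sum_{l\sim i}(x_l-x_i).
$$
Here $\mu>0$, $|u_i|\le1$, and $(x_i(0),\dot x_i(0))\in[-1,1]^2$.

The energies $E_i=x_i^2+\dot x_i^2$ satisfy $\dot E_i\le C(1+\max_lE_l)$. Trajectories on $[0,T]$ are therefore bounded independently of $n$, and the vector fields can be cut off without changing $\mathcal R$. For each $\mu$ and $T$, Theorem III.4 applies with $D=3$ once $\kappa$ is small enough.

### B. Networks That Encode Satisfiability

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $M$ variables in time $2^{cM}$. We use a standard consequence of the sparsification lemma [16]. Under rETH, time $2^{o(M)}$ is impossible even for formulas in which each variable occurs at most three times and each clause has at most three literals.

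In the next theorem, the vector fields are explicit piecewise polynomials and time is measured on a randomized Turing machine.

**Theorem IV.1 (Lower bounds).** There are absolute constants $L_0$ and $D_0$ such that the following hold for $d=3$, $m=2$, $T=1$, $L=L_0$ and every fixed rational $\kappa\in(0,1]$.

(i) Under Assumptions 1–3 with $D=D_0+2$, deciding whether $y\in\mathcal R$ is NP-hard.

(ii) Assume rETH, and let $q\ge2$ be an integer. No algorithm samples $m_R$ within total variation $1/4$ in time $\exp(O(\log^{q-1}n))$ for all networks satisfying Assumptions 1–3 with $D=D_0+2q$.

(iii) Assume rETH. If Assumption 1 is replaced by maximum degree $6$, no such sampler runs in time $\exp(\log^{O(1)}n)$.

*Proof.* **The graph.** Take a formula as above and an integer $q\ge1$. Put $\ell=\lceil M^{1/q}\rceil$. For each occurrence of a variable, attach to that variable a path of $\ell$ copies, tied together by equivalence clauses. Use the last copy in the original clause. This preserves satisfiability.

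Make the variables the sites, and join those that share a clause. Also connect the original variables by a balanced binary tree, with each edge replaced by a path of length $\ell$ through dummy sites.

The graph has degree at most $6$ and radius $\rho=O(\ell\log M)$. Its size is at most a power of two $n_0=O(M\ell)$. A ball of radius $r<\ell/2$ meets at most one original variable or original clause, so it has $O(1+r)$ sites. Larger balls have $O(\ell^{q+1})=O((2r)^{q+1})$ sites. Thus Assumption 1 holds with $D=D_0+2q$.

Fix a spanning tree of depth $\rho$ with root $o$. Assign each clause to one of its variables.

**The dynamics.** Site $i$ has state $(z_i,w_i)\in\mathbb R^2\times\mathbb R$, and $\Omega_i$ is the unit disc times $[-1,1]$. In reversed time $\tau=1-t$, set
$$
\begin{aligned}
z_i'&=20\big(u_{i,1}z_i^\perp+u_{i,2}(1-|z_i|^2)e_1\big),\\
w_i'&=\kappa(1-w_i^2)\Big(\phi_i+\sum_{l\text{ child of }i}w_l\Big),
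\end{aligned}
$$
omitting the factor $1-w_i^2$ at the root. The penalty is
$$
\phi_i=\beta(\tau)\sum_{\text{clauses assigned to }i}\ \prod_{\text{literals}}\omega(\pm z_l\cdot e_1),
$$
where $l$ and $\pm$ are the variable and sign of the literal.

The functions $\beta$ and $\omega$ are $C^2$ piecewise polynomials with values in $[0,1]$. We take $\beta=0$ for $\tau\le1/2$ and $\beta=1$ for $\tau\ge3/4$. We take $\omega=1$ on $(-\infty,0]$ and $\omega=0$ on $[1/2,\infty)$.

Write $y=(y',y_o)$, where $y_o$ is the terminal value of $w_o$. Let $\Omega'$ be the initial set of the remaining coordinates. It is invariant in both time directions, and $w_o$ appears on no right-hand side. Cutting off outside $\Omega'$ therefore gives Assumption 2 with an absolute constant.

Let $\Theta(y')$ be the increment of $w_o$ over $\tau\in[0,1]$ when all penalties are set to zero. Write the true increment as $\Theta(y')+\Delta(y',u)$. Comparison from the leaves upward gives $\Delta\ge0$, and
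$$
\mathcal R=\{y:\ y'\in\Omega',\ \ |y_o+\Theta(y')+\Delta(y',u)|\le1\text{ for some }u\}.
$$

**The gap.** Suppose the formula is satisfiable. From any $y'\in\Omega'$, rotate each $z_i$ onto the half-axis given by its truth value during $\tau\le1/4$. Push it outward to $|z_i|\ge1/2$ by $\tau=1/2$, and then stop. All penalties vanish, so $\Delta=0$.

Suppose it is unsatisfiable. Rounding the $z_i\cdot e_1$ by sign shows that $\sum_i\phi_i\ge1$ for $\tau\ge3/4$. Let $\mathcal G\subset\Omega'$ be the set where $|w_i|\le1-1/(2n_0)$ for all $i\ne o$. It has at least half the volume of $\Omega'$.

For $y'\in\mathcal G$, put $\zeta_i=\operatorname{artanh}w_i$ for $i\ne o$, and $\zeta_o=w_o$. These variables move at bounded speed, so $\tanh'\ge1/(Cn_0)$ on the range visited by each $\zeta_i$ with $i\ne o$. Their excesses $\Delta_i$ over the zero-penalty solution satisfy
$$
\Delta_i'\ge\kappa\phi_i+\frac{\kappa}{Cn_0}\sum_{l\text{ child of }i}\Delta_l\ge0.
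$$
Some site has $\Delta_i(7/8)\ge\kappa/(8n_0)$. Divide $[7/8,1]$ into $\rho$ equal intervals and propagate this bound to the root. For every control,
$$
\Delta\ge\theta:=\big(\kappa/(Cn_0\rho)\big)^{\rho+1}.
$$

**The reductions.** For (i), take $q=1$. Since $0\in\mathcal G$ and $\Theta(0)=0$, the point $(y',y_o)=(0,1)$ is reachable exactly when the formula is satisfiable.

For (ii), consider the statistic $y_o+\Theta(y')$. In the unsatisfiable case, it is at most $1-\theta$ whenever $y\in\mathcal R$ and $y'\in\mathcal G$. In the satisfiable case, the event that $y'\in\mathcal G$ and the statistic exceeds $1-\theta/3$ has probability at least $\theta/C$, because $\operatorname{vol}\mathcal R\le C\operatorname{vol}\Omega'$.

Take $\lceil3C/\theta\rceil$ disjoint copies of the network. They are independent under the uniform measure. Draw one sample with error at most $1/4$, and compute each statistic to accuracy $\theta/10$ by Euler's method. Accept if some copy has $y'\in\mathcal G$ and computed statistic above $1-\theta/2$.

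The acceptance probability is at least $0.7$ for satisfiable formulas and at most $0.25$ otherwise. The work outside the sampler is polynomial in $n$, and $\log n=O(M^{1/q}\log^2M)$. Hence $\log^{q-1}n=o(M)$, which proves (ii).

All these graphs have degree at most $6$, so (iii) follows by taking $q$ large. ∎

## V. Conclusion

For weakly coupled networks satisfying Assumptions 1–3, the uniform measure on the reachable set can be sampled in quasi-polynomial time, even though reachability of a given point is NP-hard. Under rETH, the best power of $\log n$ in the exponent is $\Theta(D)$ as $D$ grows.

These are complexity results. Our threshold $\kappa_0$ is very small and our constants are very large, so Algorithm 1 is not a practical method as it stands. The sampling theorem does not cover strong coupling over long horizons or initial sets with empty interior.

## References

[1] K. Elamvazhuthi and S. Shivakumar, "Uniform sampling from the reachable set using optimal transport," arXiv:2509.15571, 2025.

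[2] T. Lew and M. Pavone, "Sampling-based reachability analysis: A random set theory approach with adversarial sampling," *Conf. on Robot Learning*, 2020.

[3] A. Devonport, F. Yang, L. El Ghaoui, and M. Arcak, "Data-driven reachability analysis with Christoffel functions," *IEEE CDC*, 2021.

[4] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[5] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.

[6] S. S. Vempala and A. Wibisono, "The geometry of efficient nonconvex sampling," arXiv:2603.25622, 2026.

[7] M. Chen, S. Herbert, M. Vashishtha, S. Bansal, and C. Tomlin, "Decomposition of reachable sets and tubes for a class of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 63, 2018.

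[8] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, vol. 39, 2014.

[9] W. Feng, K. He, and Y. Yin, "Sampling constraint satisfaction solutions in the local lemma regime," arXiv:2011.03915, 2020.

[10] C. Wang and Y. Yin, "A sampling Lovász local lemma for large domain sizes," *IEEE FOCS*, 2024.

[11] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Comm. Math. Phys.*, vol. 28, 1972.

[12] J. Fröhlich and T. Spencer, "Absence of diffusion in the Anderson tight binding model for large disorder or low energy," *Comm. Math. Phys.*, vol. 88, 1983.

[13] J. Fröhlich and T. Spencer, "The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy," *Comm. Math. Phys.*, vol. 84, 1982.

[14] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

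[15] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Comm. Math. Phys.*, vol. 152, 1993.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, vol. 63, 2001.

## Appendix

### A. Proof of Lemma II.1

The degrees are bounded by $2^D$, so the vector field is $C$-Lipschitz in the maximum norm over sites. Grönwall's inequality gives the first assertion of (i).

Consider two backward solutions that have the same equations, controls and terminal values at all sites except $l$. Let $e_i$ be their supremum distance at site $i$. For $i\ne l$, Grönwall's inequality at that site gives
$$
e_i\le C\kappa\max_{i'\in B(i,1)}e_{i'}.
$$
Iterating, we get $e_i\le(C\kappa)^{\operatorname{dist}(i,l)}\max_{i'}e_{i'}$.

The last maximum is always at most $C$. It is at most $C|y_l-y_l'|$ if only the terminal value changes. Since $\kappa\le\delta^6$ and $\gamma_i$ is $L$-Lipschitz, (i) follows.

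The same comparison applies when the equation at site $l$ is replaced by $x_l\equiv0$. Removing the sites of $N\setminus H$ one at a time gives
$$
|\gamma_i(\xi_i^N)-\gamma_i(\xi_i^H)|\le a_{i,N\setminus H}=b_i^H-b_i^N,
$$
which proves (ii).

For (iii), integrate the uncoupled subsystem $j$ backward from the center of $q$ under $u_j$. Let $z$ be its state at time $0$, and let $M$ be the Jacobian with respect to the terminal state. Then $|z|$, $\|M\|$ and $\|M^{-1}\|$ are at most $C$. Applying Grönwall's inequality to the state and variational equations gives
$$
|\xi_j^N-z|+\|\partial_{y_j}\xi_j^N-M\|\le C(\sigma_0+\kappa).
$$
Choose $\sigma_0$ small, and then $\delta\le\sigma_0$. Let $\mathcal V$ be a $\sigma_0$-net of a ball containing all possible vectors $-M^{-1}z$. Assign to $u_j$ a point $v\in\mathcal V$ nearest to $-M^{-1}z$.

If $\gamma_j(z)\le0.6$, then $\psi_j^N\le-1/4$ throughout $q$. Otherwise, $\gamma_j(\xi_j^N)\ge1/2$ throughout $q$, and moving $y_j$ in direction $v$ gives
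$$
\frac{d}{d\tau}\xi_j^N=-\xi_j^N+O(\sigma_0).
$$
The gauge is positively homogeneous and Lipschitz. Its upper derivative along this motion is therefore at most $-1/2+C\sigma_0\le-1/4$. ∎

### B. Proof of Lemma II.2

Put $\sigma=\delta_k$. Starting from the center of $Q$, integrate in reversed time with $1/\sigma$ explicit Euler steps. At each step, choose each site's control from a $\sigma$-net of $[-1,1]^m$, and round the state to a grid of mesh $\sigma^2$.

The dynamics are affine in the control. One step of the true flow therefore differs by $O(\sigma^2)$, in the maximum norm, from a discrete step whose control is nearest to the time average of the true control. By the discrete Grönwall inequality, every true backward trajectory from $Q$ is within $C\sigma$ of a discrete one. Conversely, every discrete trajectory is within $C\sigma$ of the true trajectory with the same piecewise constant control, from any point of $Q$.

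Propagate the set of attainable grid states, storing one predecessor for each. There are at most $(C/\sigma^2)^{d|N|}$ states and $(C/\sigma)^{m|N|}$ control choices per step.

Among the final grid states, choose one that minimizes the maximum of the constraint values. Let $\hat u$ be its stored control, and let $\hat t$ be that minimum plus $C\sigma$. The two approximation statements give the two inequalities of the lemma. Computing the numbers $b_i^N$ takes time polynomial in $n$. ∎

### C. Proof of Lemma II.3

Let $F(y_i)=\inf_{u_i}\psi_i^{\{i\}}(y_i,u_i)$. If $y\in\mathcal R$, then Lemma II.1(ii) and (2) give $F(y_i)\le\delta$. Hence $y_i\in Y_i$ by Lemma II.2.

On a bad cube, Lemma II.2 gives $|F|\le(C_1+1)\delta$. Cover the terminal domain by at most $C$ cubes of side at most $\sigma_0$. On each of them, either $F\le-1/4$ throughout, or $F=\min_vF_v$, where each $F_v$ is an infimum over controls satisfying the second alternative of Lemma II.1(iii) with direction $v$.

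Each $F_v$ decreases at rate at least $1/4$ along $v$. The set $\{|F_v|\le(C_1+1)\delta\}$ therefore meets every line parallel to $v$ in length at most $C\delta$. By Fubini's theorem, the bad cubes have total volume at most $C\delta$.

Finally, the image of $\frac12\Omega_i$ under the zero-control flow of the subnetwork $\{i\}$ has volume at least $1/C$. On it, $F\le-1/2+\delta$, so it is covered by good cubes. ∎
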